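# Repeated knapsack facet generation for 0–1 programs with a fixed set of columns: symmetric cuts and a dichotomy

Claude

*Autonomous unpublished manuscript*

**KEYWORDS:** 0–1 integer programming; Facet; Knapsack problem; Cutting-plane proof; Symmetry.

**Abstract.** Kianfar, Kianfar, and Rafiee gave a fast method that generates a facet with 0–1 coefficients from a knapsack relaxation of an integer program. We study how many calls of this method are needed when the relaxations are chosen optimally and may use earlier cuts. Suppose the columns of a 0–1 program come from a fixed finite set, and group the $n$ variables by column. Cuts that treat the variables of each group alike are exhausted after $O(n)$ calls. We prove that if they leave a vector of group sums at distance $t$ from its bounds, then removing this vector takes $2^{\Omega(t)}$ steps. This holds even with branching on variables and with arbitrary Chvátal–Gomory cuts whose coefficients are bounded by a constant. We deduce a dichotomy for knapsack equations with weights in a fixed finite set $W$ and a real right-hand side. If $W\subseteq\{\alpha,\beta,\alpha+\beta,\alpha-\beta\}$ for some $\alpha\ge\beta\ge0$, then $2n$ calls refute every infeasible equation. For every other $W$, the worst case needs $2^{\Theta(n)}$ calls.

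## 1. Introduction

Facets of knapsack relaxations are a standard source of cuts for 0–1 programs, and those with 0–1 coefficients have been studied since the work of Balas [1] and Wolsey [2]. Kianfar et al. [3] gave a fast method that finds such a facet, or an implicit equality, without lifting. They proposed applying it to arbitrary knapsack relaxations while a program is being solved. Bodur et al. [4] studied the strength of cuts from aggregated constraints, and Hooker [5] studied complete inference procedures for inequalities with coefficients $0,\pm1$.

Several lower bounds are known for related procedures. Jeroslow [6] showed that a knapsack equation with equal weights can force branch-and-bound to use exponentially many nodes. Gu et al. [7] and Hunsaker and Tovey [8] found knapsack problems that remain hard when simple lifted cover inequalities of the given row are added. Their weights grow with the number of variables. Bonet et al. [9] and Pudlák [10] proved exponential lower bounds for cutting-plane proofs with small and with arbitrary coefficients, respectively, using programs with many rows. Galesi et al. [11] proved a space lower bound for proofs with constant coefficients, and de Rezende et al. [12] separated small from large coefficients when length and space are restricted together.

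These results do not tell us which programs the method of [3] can solve in a few calls. The method leaves its user much freedom: any relaxation and any deletion order may be chosen, and variables with identical columns may be treated differently. In this paper, we measure the value of this freedom when the columns come from a fixed finite set. We show that a simple rule, which treats identical variables alike, stops after $O(n)$ cuts. Among points whose group sums are at linear distance from their bounds, no subexponential number of cuts with bounded coefficients eliminates any further vector of group sums (Proposition 3). For systems of equations whose relaxation contains such a point, this gives an explicit criterion that separates linear from exponential complexity (Proposition 4). For a single equation, it gives a classification of all finite sets of weights (Proposition 5). For example, the weights $1,2,3,4$ are always easy, while the weights $1,2,3,4,5$ and the weights $1,2,6$ are exponentially hard in the worst case.

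Our proofs use three known ideas: the proximity argument of Cook et al. [13], the protection of fractional points by other points, as in Chvátal et al. [14], and random restrictions, as in Beame and Pitassi [15]. The additional ingredient is to bias the restriction against the first cut that is far from symmetric and enters a certain Euclidean ball.

## 2. Repeated facet generation method

Let the polytope $P\subseteq[0,1]^n$ be the linear relaxation of a 0–1 program. A *knapsack relaxation* is an inequality valid for $P$ which, after complementing some variables, has the form:

$$\sum_{j\in J}a_jx_j\ge b,\qquad a_j>0,\qquad 0<b<\sum_{j\in J}a_j. \tag{1}$$

Let $k_1$ be the least number of smallest coefficients whose sum reaches $b$, and define $k_2$ in the same way with the largest coefficients. The method of [3] deletes indices from $J$, subtracting their coefficients from $b$, until $k_1=k_2=k$. For the remaining set $J$, it returns:

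$$\sum_{j\in J}x_j\ge k. \tag{2}$$

A *call* applies this method, with any deletion order, to any knapsack relaxation of the current polytope, and adds the result to that polytope.

For a positive integer $M$, an *$M$-cut* for $P$ is an inequality $cx\ge k$ with $c\in\{-M,\dots,M\}^n$ and $k\in\mathbb Z$, such that $cx>k-1$ for all $x\in P$. These are the Chvátal–Gomory cuts [16] with coefficients bounded by $M$. A *derivation* is a sequence of inequalities, each an $M$-cut for the intersection of $P$ with the preceding ones. It is a *refutation* if the final polytope is empty. A derivation remains a derivation if $P$ is replaced by a smaller polytope, or if some variables are fixed at 0 or 1 and substituted out.

**Proposition 1.** Every call returns a 1-cut. If $P\ne\emptyset$, then every 1-cut that is not valid for the whole cube is returned by some call. If $P$ has no 0–1 point, then fewer than $2^{n+1}$ calls refute it.

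**Proof.** Suppose a call returns Inequality (2) with $k\ge1$. The final version of Inequality (1) is valid for $P$, and its $k-1$ largest coefficients sum to less than its right-hand side. Hence $\sum_{j\in J}x_j>k-1$ on $P$. The case $k=0$ is trivial.

Conversely, after complementing, a 1-cut as in the statement has the form (2) with $1\le k\le|J|$. By compactness, $\sum_{j\in J}x_j\ge b$ is valid for $P$ for some $b\in(k-1,k)$. On this relaxation the method returns Inequality (2).

Finally, for $\sigma\in\{0,1\}^i$ let $\ell_\sigma(x)=\sum_{j\le i}|x_j-\sigma_j|$, which is affine on the cube. If $i=n$, then $\ell_\sigma\ge1$ is a 1-cut because $\sigma\notin P$. If $i<n$, it becomes a 1-cut once $\ell_{\sigma0}\ge1$ and $\ell_{\sigma1}\ge1$ are added, because $\ell_{\sigma0}+\ell_{\sigma1}=2\ell_\sigma+1$. At $i=0$ we obtain $0\ge1$. $\square$

Now fix $M$ and an integer matrix $A$ with $d$ columns. Partition the variables into groups $I_1,\dots,I_d$ of sizes $n_1,\dots,n_d$, and define the vector of group sums by $z_i(x)=\sum_{j\in I_i}x_j$. For a real vector $b$, let:

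$$P=\{x\in[0,1]^n:Az(x)\ge b\},\qquad Q=\{z:Az\ge b,\ 0\le z_i\le n_i\}. \tag{3}$$

Then $Q=z(P)$. Every 0–1 program whose columns are columns of $A$ has this form.

Let $\Gamma=\{-M,\dots,M\}^d$. A cut is *symmetric* if it has the form $sz(x)\ge k$ with $s\in\Gamma$. The *symmetric rule* is as follows: while the current polytope is nonempty and some $sz(x)$, $s\in\Gamma$, has a fractional minimum $\mu$ on it, add $sz(x)\ge\lceil\mu\rceil$. Let $Q^*$ be the part of $Q$ that remains at the end.

Call a nonempty compact set $F\subseteq\mathbb R^d$ *stable* if $\min_{z\in F}sz$ is an integer for every $s\in\Gamma$.

**Proposition 2.** The symmetric rule stops after at most $(2M+1)^dMn$ cuts. The set $Q^*$ is empty or stable, and it contains every stable subset of $Q$.

**Proof.** The right-hand sides used with a given $s$ are strictly increasing integers. They exceed the minimum of $sz(x)$ on the cube and do not exceed its maximum, so there are at most $Mn$ of them. By the stopping condition, $Q^*$ is empty or stable. If a stable set satisfies $sz>k-1$, then it satisfies $sz\ge k$. By induction, no cut of the rule removes a point of a stable subset of $Q$. $\square$

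In particular, $Q^*$ does not depend on the order of the cuts.

## 3. Strength of symmetric cuts

We compare the symmetric rule with *branch-and-cut trees*. The root receives the polytope $P$, and each node applies a derivation of $M$-cuts to the polytope it receives. The node is then either a leaf, or has two children obtained by fixing at 0 and at 1 a variable not branched on above it. The *size* of the tree is the number of nodes plus the number of cuts. The tree *refutes* $P$ if the final polytopes of all leaves are empty. A derivation is a tree with one node.

The *depth* of a point $z\in Q$ is $\min_i\min\{z_i,n_i-z_i\}$.

**Proposition 3.** There are positive constants $\gamma$ and $t_0$, depending only on $A$ and $M$, with the following property for every program (3). Let $z^0\in Q^*$ have depth at least $t\ge t_0$. Then every branch-and-cut tree of size at most $2^{\gamma t}$ has a leaf whose final polytope contains a point $x$ with $z(x)=z^0$.

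Thus no such tree refutes $P$. Also, if an objective function of the group sums is minimized over $Q^*$ at $z^0$, then no such tree gives a better lower bound than the symmetric rule.

The proof uses two lemmas. The first replaces $Q^*$ by a stable set of bounded diameter.

**Lemma 1.** There is a constant $C=C(A,M)$ such that every $z^0\in Q^*$ belongs to a finite stable set $F$ whose points $y$ satisfy $Ay\ge b$ and $\|y-z^0\|_\infty\le C$.

**Proof.** For each nonzero $s\in\Gamma$, choose $z^s\in Q^*$ minimizing $sz$. For $s=0$, use the given point $z^0$. Put $\xi^s=z^s-z^0$. Let $K$ be the cone of all tuples $(\zeta^s)_{s\in\Gamma}$ of vectors in $\mathbb R^d$ that satisfy the following conditions:

- $\zeta^0=0$, and $s\zeta^s\le s\zeta^{s'}$ for all $s,s'\in\Gamma$;
- for every row $a$ of $A$ and every $s\in\Gamma$, we have $a\zeta^s\ge0$ if $a\xi^s\ge0$, and $a\zeta^s\le0$ otherwise.

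Then $\xi\in K$. Only finitely many cones arise from given $A$ and $M$. Each is a rational polyhedral cone, so we may fix a finite set of integer generators for it.

Write $\xi=\sum_l\lambda_l\eta_l$, where the $\eta_l$ are the generators of $K$ and $\lambda_l\ge0$. Set $\zeta=\sum_l(\lambda_l-\lfloor\lambda_l\rfloor)\eta_l$. The entries of $\zeta$ are bounded by a constant $C(A,M)$. Both $\zeta$ and $\xi-\zeta$ lie in $K$, and $\xi-\zeta$ is integral.

Let $F$ consist of the points $y^s=z^0+\zeta^s$. It contains $z^0$. The minimum of $sz$ on $F$ is attained at $y^s$, and it is an integer because $sz^s\in\mathbb Z$ and $z^s-y^s\in\mathbb Z^d$. Finally, for each row $a$, the sign conditions give $ay^s\ge az^0$ or $ay^s\ge az^s$. Hence $Ay^s\ge b$. $\square$

The second lemma shows that a small stable set also resists cuts that are not symmetric. Put:

$$q=2M+1,\qquad \varepsilon=\frac{1}{25{,}600{,}000\,q^2M^4d^2}.$$

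**Lemma 2.** Suppose there are $d$ groups of $N$ variables each. Let $F$ be a finite stable set whose points have all coordinates within $\varepsilon N$ of $N/2$. Let $P'\subseteq[0,1]^{dN}$ be a polytope containing every point $x$ of the cube with $z(x)\in F$. Consider a derivation from $P'$ with at most $L$ cuts, where:

$$1\le L<\frac{1}{8d}\exp\left(\frac{2\varepsilon^2N}{d}\right). \tag{4}$$

Then for every $y\in F$, the final polytope contains a point $x$ with $z(x)=y$.

**Proof.** All norms are Euclidean. Define:

$$h=\frac{N}{10q},\quad r=\frac{\sqrt h}{80M},\quad D=M\sqrt{dN},\quad \tau=\frac{h}{16D^2},\quad g=\frac{\tau r\sqrt h}{2},\quad m=\frac{g}{2Md}.$$

Then $\tau\le1$ and $\varepsilon N=m/50$. Let $o=(\frac12,\dots,\frac12)$, and let $\Pi$ be the orthogonal projection that subtracts from each coordinate the mean of its group. The coefficient vector $c$ of any $M$-cut satisfies $\|\Pi c\|\le D$ and $|(\Pi c)_j|\le2M$.

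Call an integer vector $c$ *flat* on an index set $B$ if it differs from some constant in fewer than $h$ coordinates of $B$. If $c$ is not flat on $B$, then:

$$\sum_{j\in B}(c_j-\mu)^2\ge\frac h4\qquad\text{for every real }\mu, \tag{5}$$

because at least $h$ entries differ from an integer nearest to $\mu$.

Call a cut $cx\ge k$ *wide* if $c$ is not flat on some group. By Inequality (5), a wide cut has $\|\Pi c\|\ge\sqrt h/2$. Call a cut *critical* if it is wide and $k>co-r\|\Pi c\|$. The latter condition says that the cut enters the ball of radius $r$ around $o$ in the affine space $z(x)=z(o)$.

*Step 1: Choice of a center.* If the derivation has a critical cut, let $cx\ge k$ be the first one, discard all later cuts, and put $e=\Pi c/\|\Pi c\|$. Otherwise, keep all cuts and put $c=e=0$. Define:

$$x^*=o-(1+\tau)re.$$

Then $z_i(x^*)=N/2$ for every $i$, and $|x_j^*-\frac12|\le 8Mr/\sqrt h=0.1$ for every $j$. If there is a critical cut, then:

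$$cx^*=co-(1+\tau)r\|\Pi c\|<k-g. \tag{6}$$

The vector $c$ takes at most $q$ values. Hence each group $I_i$ contains a set $B_i$ of size $\lceil N/q\rceil$ on which $c$, and therefore $e$, is constant. Call a cut *near* if its coefficient vector is flat on every $B_i$, and *far* otherwise. The critical cut, if there is one, is near.

Let $c'x\ge k'$ be far, with $c'$ not flat on $B_i$. This cut is wide and is not critical, so $k'\le c'o-r\|\Pi c'\|$. On $B_i$, the vector $\Pi c'-(c'e)e$ equals $c'$ minus a constant. Since $c'e=(\Pi c')e$, Inequality (5) gives:

$$\|\Pi c'\|^2-(c'e)^2=\|\Pi c'-(c'e)e\|^2\ge\frac h4 .$$

Dividing by $\|\Pi c'\|+c'e$, which lies in $(0,2D]$, we get $\|\Pi c'\|-c'e\ge h/(8D)=2\tau D$. Therefore every far cut satisfies:

$$c'x^*-k'\ge r(\|\Pi c'\|-c'e)-\tau r\,c'e\ge\tau rD\ge g. \tag{7}$$

*Step 2: A random restriction.* Treat the indices independently. Declare each $j\in B_i$ *free* with probability $m/|B_i|$, and let $R_i$ be the set of free indices in $B_i$. For a free index, put $\hat x_j=x_j^*$. For every other index, put $\hat x_j=1$ with probability $x_j^*$, and $\hat x_j=0$ otherwise. The expectation of $\hat x$ is $x^*$.

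For a near cut $c'x\ge k'$, let $s_i$ be the most frequent value of $c'$ on $B_i$, so that $s\in\Gamma$. Call $j\in B_i$ *exceptional* for this cut if $c'_j\ne s_i$. Each $B_i$ has fewer than $h\le|B_i|/10$ exceptional indices.

Consider the following random quantities:

- $|R_i|$ and $z_i(\hat x)$, for each $i$;
- $c'\hat x/M$, for each cut $c'x\ge k'$;
- the number of exceptional indices in $R_i$, for each near cut and each $i$.

There are at most $4dL$ of them. Each is a sum of at most $dN$ independent terms, and each term ranges in an interval of length at most 1. By Hoeffding's inequality [17], such a sum differs from its mean by more than $\varepsilon N$ with probability at most $2\exp(-2\varepsilon^2N/d)$. By Inequality (4), there is an outcome in which all these quantities are within $\varepsilon N=0.02m$ of their means. Fix such an outcome.

Let $G$ be the set of points $x$ of the cube that agree with $\hat x$ on all indices that are not free and satisfy $z(x)\in F$. Then $G\subseteq P'$. For every cut $c'x\ge k'$ and every $x\in G$, we have:

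$$|c'(x-x^*)|\le0.02Mm+1.02Mdm\le g. \tag{8}$$

To obtain a given vector $y\in F$ of group sums, the variables in $R_i$ must sum to:

$$\sigma_i=y_i-z_i(\hat x)+\sum_{j\in R_i}x_j^*.$$

Here $|y_i-z_i(\hat x)|\le0.04m$, $|R_i|\ge0.98m$, and $0.4\le x_j^*\le0.6$. Hence both $\sigma_i$ and $|R_i|-\sigma_i$ are at least $0.35m$. We therefore have the following *completion property*: for every $y\in F$, any values in $[0,1]$ prescribed on at most $0.35m$ indices of each $R_i$ extend to a point $x\in G$ with $z(x)=y$. In particular, $z(G)=F$.

*Step 3: No cut removes a point of $G$.* We use induction along the derivation. A far cut holds on $G$ by Inequalities (7) and (8). For a near cut $c'x\ge k'$, with $s$ as in Step 2, write:

$$c'x=sz(x)+\sum_{i=1}^d\sum_{j\in I_i}(c'_j-s_i)x_j. \tag{9}$$

On $G$, the indices that are not free contribute a constant integer to the double sum. Among the free indices, only the exceptional ones contribute, and each $R_i$ has at most $0.12m$ of these.

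Choose $y\in F$ minimizing $sy$, and give each free exceptional variable the value 0 or 1 that minimizes its term. By the completion property, one point of $G$ realizes all these choices. It minimizes every term of Eq. (9) at once. Since $F$ is stable, $\min_{x\in G}c'x$ is an integer. By the induction hypothesis and the definition of an $M$-cut, this integer exceeds $k'-1$. Hence the cut holds on $G$.

If there were a critical cut, it would now hold on the nonempty set $G$. But Inequalities (6) and (8) give $cx<k$ on $G$. So there is no critical cut, no cut was discarded, and $G$ lies in the final polytope. Since $z(G)=F$, the lemma follows. $\square$

**Proof of Proposition 3.** Put $\gamma=\varepsilon^2/d$ and $N=2\lfloor t/2\rfloor$. A tree of size at most $2^{\gamma t}$ has a leaf that is reached after at most $\gamma t\le t/4$ branchings. Fix the path to such a leaf.

In group $I_i$, leave $N$ variables unfixed, fix $p_i=\lfloor z_i^0\rfloor-N/2$ variables at 1, and fix the remaining $n_i-N-p_i$ variables at 0. The last two numbers are at least $t/2-1\ge t/4$ when $t\ge4$. We can therefore do this so that every variable branched on along the path is fixed at its value on that path.

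Let $P'$ be the polytope obtained from $P$ by this substitution. The cuts along the path become a derivation from $P'$.

Take $F$ from Lemma 1. The set $F-p$ is stable because $p$ is integral, and its coordinates are within $C+1$ of $N/2$. Since $Ay\ge b$ on $F$, the polytope $P'$ contains every point of its cube with group sums in $F-p$. For $t_0$ large enough, we have $C+1\le\varepsilon N$, and $L=2^{\gamma t}$ satisfies Inequality (4).

Lemma 2 now gives a point of $P'$ with group sums $z^0-p$ that satisfies every cut on the path. Restoring the fixed variables gives the required point of the leaf. $\square$

## 4. Knapsack equations

Suppose now that the constraints in (3) are equations $Az(x)=b$, each written as two inequalities. Let $E=\{z\in\mathbb R^d:Az=b\}$, and let $\pi$ be the orthogonal projection onto the kernel of $A$. Note that $s(z-z')=(\pi s)(z-z')$ for $z,z'\in E$.

Call $T\subseteq\Gamma$ *collinear* if the vectors $\pi s$, $s\in T$, lie on one line through the origin. An *obstruction* is a collinear set $T$ such that no $z\in E$ makes all the numbers $sz$, $s\in T$, integers. This notion does not involve the sizes of the groups.

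**Proposition 4.** Fix $A$ and $M$. If there is an obstruction, then the symmetric rule refutes $P$ with $O(n)$ cuts. If there is none and $Q$ contains a point of depth $t$, then for large $t$ every branch-and-cut tree that refutes $P$ has size $2^{\Omega(t)}$. All constants depend only on $A$ and $M$.

**Proof.** Suppose $Q^*\ne\emptyset$, and let $T$ be collinear, with $\pi s\in\mathbb Ru$ for all $s\in T$. Let $z$ minimize $uz$ over $Q^*$. For each $s\in T$, this point minimizes $sz$ or $-sz$ over $Q^*$, so $sz$ is an integer. Thus an obstruction forces $Q^*=\emptyset$, and the first statement follows from Proposition 2.

Now suppose there is no obstruction, and let $z^0\in Q$ have depth $t$. We construct a stable set $F\subseteq E$ within constant distance of $z^0$. If the kernel of $A$ is $\{0\}$, then $E=\{z^0\}$ and $\Gamma$ is collinear, so we can take $F=\{z^0\}$.

Otherwise, let $U$ be the finite nonempty set of unit vectors $\pi s/\|\pi s\|$ with $s\in\Gamma$ and $\pi s\ne0$. For $u\in U$, the set $T_u=\{s\in\Gamma:\pi s\in\mathbb Ru\}$ is collinear. Hence its members all take integer values at some point of $E$. On $E$, these values depend only on $uz$, so this point can be chosen of the form $z^0-\rho u$.

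Since $\pi$ is rational, a positive multiple of $u$ is an integer vector, and the set of suitable $\rho$ is periodic. Let $\omega=\omega(A,M)$ bound these periods. Choose $\theta\in[0,1)$ with $uu'\le\theta$ for all distinct $u,u'\in U$, and put $\rho_0=\omega/(1-\theta)$. For each $u\in U$, choose a suitable $\rho_u\in[\rho_0,\rho_0+\omega]$, and let $F$ consist of the points $y^u=z^0-\rho_uu$.

If $\pi s=0$, then $sz$ is a constant integer on $F$. If $\pi s=\lambda u$ with $\lambda>0$, then $sy^u$ is an integer, and for $u'\ne u$ we have:

$$s(y^{u'}-y^u)=\lambda(\rho_u-\rho_{u'}\,uu')\ge\lambda\big(\rho_0-(\rho_0+\omega)\theta\big)\ge0.$$

Hence $F$ is stable. For large $t$, it lies in $Q$ and its points have depth at least $t/2$. Proposition 2 gives $F\subseteq Q^*$, and Proposition 3 gives the lower bound. $\square$

We return to the method of [3], so $M=1$. Let $W$ be a finite nonempty set of positive integers, and consider the equations:

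$$\sum_{j=1}^na_jx_j=b,\qquad a_j\in W,\quad b\in\mathbb R, \tag{10}$$

that have no 0–1 solution. Let $f_W(n)$ be the least number of calls that suffices to refute each of them.

**Proposition 5.** If $W\subseteq\{\alpha,\beta,\alpha+\beta,\alpha-\beta\}$ for some real numbers $\alpha\ge\beta\ge0$, then $f_W(n)\le2n$. Otherwise $f_W(n)=2^{\Theta(n)}$, and the lower bound also holds for the size of branch-and-cut trees with 1-cuts.

**Proof.** Suppose $W$ has the stated form, and let $P$ be the relaxation of an infeasible Eq. (10). We can write $a_j=\alpha u_j+\beta v_j$, where $\alpha,\beta>0$ and:

$$(u_j,v_j)\in\{(1,0),(0,1),(1,1),(1,-1)\},$$

in such a way that some variable has one of the first two pairs. This is automatic if the equation has at least three distinct weights. If it has at most two, we choose $\alpha$ and $\beta$ anew so that they include these weights, and use only the first two pairs.

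We claim that $ux$ and $vx$ are not both integers at any point of $P$. Otherwise, take a vertex of the set of points of the cube that have these two integer values. This set is contained in $P$, so the vertex has a fractional coordinate. The pairs of its fractional coordinates are linearly independent, so there are at most two such coordinates.

There cannot be exactly one, because every pair has an entry equal to 1. So there are two, and the determinant of their pairs is not $\pm1$. Hence the pairs are $(1,1)$ and $(1,-1)$, and both coordinates equal $\frac12$.

Now flip a variable with pair $(1,0)$ or $(0,1)$. This changes $(ux,vx)$ by a signed unit vector. The four ways of rounding the two fractional coordinates change $(ux,vx)$ by the four signed unit vectors, so one of them cancels the flip. This gives a 0–1 solution of Eq. (10), a contradiction, and the claim follows.

On $P$ we have $\alpha ux+\beta vx=b$. So, on any nonempty polytope contained in $P$, a point that minimizes $ux$ also minimizes $-vx$. By the claim, one of these two minima is fractional and can be rounded up by a 1-cut. As in Proposition 2, each of the two forms is used at most $n$ times. By Proposition 1, $f_W(n)\le2n$.

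Next, suppose $W=\{w_1,\dots,w_d\}$ does not have the stated form, and let $A$ be the row $w=(w_1,\dots,w_d)$. Then $w$ is not in the span of two vectors $s,s'\in\{-1,0,1\}^d$. Indeed, if it were, we could change their signs and order to get $w=\alpha s+\beta s'$ with $\alpha\ge\beta\ge0$. Every positive entry of this vector is one of $\alpha$, $\beta$, $\alpha+\beta$, and $\alpha-\beta$.

The kernel of $\pi$ is $\mathbb Rw$, so $\pi$ is injective on the span of any two members of $\Gamma$. Every collinear set is therefore contained in $\{0,s,-s\}$ for some $s$ with $\pi s\ne0$. For such an $s$, the form $sz$ takes every real value on $E$. Hence there is no obstruction, whatever the value of $b$.

Use each weight at least $\lfloor n/d\rfloor$ times, and take $b=\lfloor\frac12\sum_ja_j\rfloor+\frac12$. Then Eq. (10) has no 0–1 solution. For $n\ge3$, the number $\lambda=b/\sum_ja_j$ lies in $[\frac13,\frac23]$. The point with coordinates $z_i=\lambda n_i$ belongs to $Q$ and has depth at least $\lfloor n/d\rfloor/3$. Proposition 4 gives the lower bound $2^{\Omega(n)}$, and Proposition 1 gives the upper bound. $\square$

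The set $\{1,2,3,4\}$ is easy, with $\alpha=3$ and $\beta=1$. Every set of five or more weights is hard. Three distinct weights are easy exactly when, in some order, they satisfy $w_3=w_1+w_2$, $w_1+w_3=2w_2$, or $w_3=w_1+2w_2$. Thus $\{1,2,5\}$ is easy and $\{1,2,6\}$ is hard.

## 5. Conclusion

We have studied repeated use of the facet generation method of [3] on 0–1 programs with a fixed set of columns. The symmetric rule stops after linearly many cuts. Any vector of group sums that it leaves at depth $t$ survives $2^{\Omega(t)}$ further steps, even with branching on variables and with arbitrary Chvátal–Gomory cuts of bounded coefficients. For knapsack equations with a fixed set of weights, the worst-case number of calls is either at most $2n$ or exponential, and Proposition 5 determines which case holds.

Our lower bound gives no information about points of small depth. Future work could treat programs in which some groups are small or nearly fixed, and could extend the worst-case classification of Proposition 5 to several rows.
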